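# EXACT PENALTY AT SEMIDEFINITE CRITICAL POINTS OF A CONSTRAINT AND DU VAL SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization problems in $R^n$ with one $C^\infty$ constraint near a critical point of the constraint function where its second derivative is semidefinite and nonzero. Zaslavski's sufficient condition for an equality constraint excludes such points. We show that the penalty can nevertheless be exact there for all sufficiently smooth cost functions. In every dimension we give necessary and sufficient conditions for exactness for all $C^3$ costs, and for all $C^4$ costs. If the kernel of the second derivative has dimension at most two, the penalty is exact for all $C^\infty$ costs precisely at certain real forms of the Du Val singularities $D_k,E_6,E_7,E_8$. For each of them we find the least $r$ such that it is exact for all $C^r$ costs.

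*Mathematics Subject Classification:* 49M30, 90C26, 90C30, 58K40.

*Keywords:* Blow-up, critical point, Du Val singularity, minimization problem, penalty function.

## 1. Introduction and the main results

An exact penalty replaces a constrained problem by an unconstrained one with the same solutions. The idea is due to Eremin [6] and Zangwill [11]; see [3], [4] for surveys. For a given cost function, exactness amounts to calmness of the problem [3]. It is usually derived from a constraint qualification or a linear error bound, and then it holds for all Lipschitz costs. In this paper we study degenerate constraints for which exactness depends on the number of derivatives of the cost.

Denote by $\langle\cdot,\cdot\rangle$ and $|\cdot|$ the inner product and the norm of $R^n$, and put $t_+=\max\{t,0\}$. Smooth means $C^\infty$. Let $g$ be smooth. We consider the problems

$$f(p)\to\min\quad\text{subject to}\quad g(p)=0, \tag{$P_e$}$$

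$$f(p)\to\min\quad\text{subject to}\quad g(p)\le 0, \tag{$P_i$}$$

and, for $\lambda>0$, the unconstrained problems

$$f(p)+\lambda|g(p)|\to\min, \tag{$P_{\lambda e}$}$$

$$f(p)+\lambda g(p)_+\to\min. \tag{$P_{\lambda i}$}$$

Let $g(\bar p)=0$ and $r\in\{2,3,\dots,\infty\}$. We call the equality constraint *$C^r$-exact at $\bar p$* if the following holds: whenever $f$ is of class $C^r$ near $\bar p$ and $\bar p$ is a local solution of $(P_e)$, it is a local solution of $(P_{\lambda e})$ for some $\lambda$. For the inequality constraint we use $(P_i)$ and $(P_{\lambda i})$. Both notions are invariant under smooth changes of coordinates.

Zaslavski [12], [13] discovered that costs with a Lipschitz derivative admit an exact penalty even at critical points of $g$. It suffices that $g''$ be indefinite there in the case of $(P_e)$, and that it have a negative direction in the case of $(P_i)$. His results are stated in Hilbert spaces. The compactness assumption (A1) of [13] makes some ball compact, so $R^n$ is the setting of that paper as well.

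We ask whether smoother costs can have an exact penalty at the excluded critical points, and at which of them. We take $\bar p=0$ and use the following assumption.

**(A)** $g(0)=0$, $g'(0)=0$, $g''(0)$ is positive semidefinite, and $g''(0)$, $g'''(0)$ are not both zero.

Let $m$ be the dimension of the kernel of $g''(0)$. By the splitting lemma [2] there are smooth coordinates in which

$$g(x,w)=|x|^2+h(w),\qquad h=h_3+h_4+O(|w|^5). \tag{1.1}$$

Here $x\in R^{n-m}$, $w\in R^m$, and $h_i$ is a form of degree $i$. We use two conditions on these forms.

**(B1)** $h_3$ is nonzero and is not the product of a linear form and a definite quadratic form.

**(B2)** $h_4(v)<0$ for each $v\ne0$ such that $h_3'(v)=0$.

The next two theorems are our main results.

**Theorem 1.1.** *Assume (A).*

*1. The inequality constraint is not $C^2$-exact at $0$.*

*2. It is $C^3$-exact at $0$ if and only if $m=2$ and $h_3$ is a product of three pairwise nonproportional real linear forms.*

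*3. It is $C^4$-exact at $0$ if and only if (B1) and (B2) hold.*

**Theorem 1.2.** *Assume (A) and let $m\le2$. The inequality constraint is $C^\infty$-exact at $0$ if and only if $m=2$ and, in suitable smooth coordinates $w=(y,z)$, the function $h$ appears in the following table. In that case the constraint is $C^r$-exact at $0$ if and only if $r\ge r_*$.*

| Type | $h(y,z)$ | $r_*$ |
|---|---|---|
| $D_k$, $k\ge4$, $k\neq5$ | $yz^2-y^{k-1}$ | $2\lfloor k/2\rfloor-1$ |
| $D_5$ | $yz^2-y^4$ | $4$ |
| $E_6$ | $z^3-y^4$ | $4$ |
| $E_7$ | $z^3+y^3z$ | $5$ |
| $E_8$ | $z^3+y^5$ | $5$ |

The equality constraint is unchanged when $g$ is replaced by $-g$. Hence the next result treats all critical points excluded in [13], apart from the trivial case where $g$ vanishes identically near $0$.

**Theorem 1.3.** *Let $g(0)=0$ and $g'(0)=0$.*

*1. If $g''(0)$ is positive semidefinite and nonzero, then the equality constraint is $C^r$-exact at $0$ if and only if the inequality constraint is.*

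*2. If $g''(0)=0$ and $g$ does not vanish identically near $0$, then the equality constraint is not $C^\infty$-exact at $0$.*

For example, the constraint $x^2+w_1^3+\dots+w_m^3=0$ is $C^4$-exact but not $C^3$-exact at $0$ if $m\ge3$. If $m=2$, exactness fails even for the linear cost $-w_1-w_2$.

These theorems imply the following global result.

**Theorem 1.4.** *Let $g\in C^\infty(R^n)$ have a zero and not vanish identically. The following properties are equivalent.*

*(i) For each $f\in C^r(R^n)$ with $\lim_{|p|\to\infty}f(p)=\infty$ there is $\Lambda_0>0$ such that $(P_e)$ and $(P_{\lambda e})$ have the same solutions for all $\lambda\ge\Lambda_0$.*

*(ii) The equality constraint is $C^r$-exact at each zero of $g$.*

*If $n=3$ and $r=\infty$, they hold if and only if at each critical point in $g^{-1}(0)$ either $g''$ is indefinite, or one of $\pm g$ equals $x^2+h(y,z)$ in suitable smooth local coordinates, with $h$ from the table.*

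The equivalence of (i) and (ii) is a standard localization argument; compare [4].

The closest earlier work on our table comes from real algebra. Ruiz [10] and Fernando [7] determined the real analytic surface germs in $R^3$ on which every nonnegative analytic germ is a sum of squares; see also [8], [9]. Their list contains the surfaces $x^2+h=0$ of the table. A sum of squares modulo $g$ is bounded below by $-\lambda|g|$, so for $n=3$ and analytic costs the exactness of these constraints follows from their results. That argument does not give the numbers $r_*$. It is also unavailable for $n\ge4$, since such representations fail on germs of dimension at least three (see [9]). Moreover, their list contains the Whitney umbrella $x^2+yz^2=0$, which is not $C^\infty$-exact.

Our proof uses no sums of squares. We blow up the critical point, as in the classical resolution of Du Val singularities [5], and transform the cost together with the constraint. Each blow-up uses two derivatives of the cost. We do not classify the cases $m\ge3$, $r\ge5$, or inequality constraints whose first three derivatives all vanish.

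Section 2 contains auxiliary results. Theorems 1.1 and 1.2 are proved in Section 3, and Theorems 1.3 and 1.4 in Section 4.

## 2. Auxiliary results

We work in a small neighborhood of $0$. A point is *feasible* if $g\le0$ there. Subscripts $x,y,z,u$ denote partial derivatives.

We call $f$ *bad* for $g$ if $f(0)=0$, $f\ge0$ at all feasible points near $0$, and there are points $p_j\to0$ such that

$$g(p_j)>0,\qquad f(p_j)/g(p_j)\to-\infty. \tag{2.1}$$

The inequality constraint is $C^r$-exact at $0$ if and only if no function of class $C^r$ is bad.

The first lemma is a local form of Zaslavski's argument [12], [13].

**Lemma 2.1.** *Let $g(0)=0$ and let $f\ge0$ on $\{g=0\}$ near $0$. Suppose that either $g'(0)\ne0$ and $f\in C^1$, or $g''(0)$ has a negative direction and $f\in C^2$. Then, for some $\lambda>0$, we have $f+\lambda g\ge0$ on $\{g\ge0\}$ near $0$. In particular, $f$ is not bad.*

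*Proof.* Take a small closed ball $B$ centered at $0$ on which $g'\ne0$, or on which $g''[e,e]<0$ for a fixed vector $e$. By adding a nonnegative smooth function that vanishes near $0$, we may assume that $f>0$ on $\partial B$. A negative minimum of $f+\lambda g$ over $B\cap\{g\ge0\}$ would be attained at an interior point of $B$ with $g>0$. There $f'+\lambda g'=0$ and, in the second case, $f''[e,e]+\lambda g''[e,e]\ge0$. This is impossible for large $\lambda$. □

**Lemma 2.2.** *Let $g$ have the form (1.1). Suppose that one of the following holds:*

*(i) (B1) and (B2) are satisfied;*

*(ii) $h$ appears in the table or equals $yz^3+y^2z$ or $yz^3+y^3$.*

*Then $f'(0)=0$ for every bad $f\in C^2$.*

*Proof.* Write $f'(0)(x,w)=\langle a,x\rangle+\ell(w)$. There is $C>0$ such that

$$\langle a,x\rangle+\ell(w)\ge-C(|x|^2+|w|^2) \tag{2.2}$$

at all feasible points near $0$. Below, $t>0$ is small.

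Suppose that $\ell\ne0$. By (2.2), $h_3(v)<0$ implies $\ell(v)\ge0$. Both forms are odd, so $\ell h_3\le0$ everywhere. Hence $h_3=-\ell q$, where $q$ is a positive semidefinite quadratic form.

In case (i), (B1) gives $v\ne0$ with $q(v)=0$. Then $h_3'(v)=0$, so $h_4(v)<0$. For each $e\in R^m$,

$$h(\pm tv+t^{7/4}e)=t^4h_4(v)+O(t^{9/2})<0 .$$

Adding the two resulting inequalities (2.2), we get $\ell(e)\ge0$ for all $e$, a contradiction.

In case (ii), type $D_4$ is covered by (i). For $D_k$ with $k\ge5$, the form $\ell$ is a negative multiple of $y$, while the positive $y$-axis is feasible. For $E_6,E_7,E_8$, it is a negative multiple of $z$, while the point $x=0$, $(y,z)=(-t,t^{7/4})$ is feasible. For $yz^3+y^2z$, it is a negative multiple of $z$, while the $z$-axis is feasible. In each case (2.2) fails. Finally, $yz^3+y^3$ is $E_7$ with the variables interchanged.

Thus $\ell=0$. If $h_3(v)<0$, then $(-t^{7/4}a,tv)$ is feasible, and (2.2) gives $a=0$. □

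For linear coordinates $w=(y,z)\in R\times R^{m-1}$ put $u=(x,z)$ and

$$\hat f(x,y,z)=y^{-2}f(yx,y,yz),\qquad \hat g(x,y,z)=y^{-2}g(yx,y,yz).$$

If $g$ has the form (1.1), then

$$\hat g=|x|^2+yG(y,z),\qquad G(y,z)=h_3(1,z)+yh_4(1,z)+O(y^2), \tag{2.3}$$

and $G$ is smooth.

**Lemma 2.3.** *Let $g$ have the form (1.1) with $h_3\ne0$. Let $f\in C^r$, $r\ge3$, be bad, with $f'(0)=0$. Then there is $v\in R^m\setminus\{0\}$ such that*

$$h_3(v)=0,\qquad f''(0)[(0,v),(0,v)]=0,$$

*and the following holds in any linear coordinates $(y,z)$ in which $v$ spans the $y$-axis. The function $\hat f$ extends to a $C^{r-2}$ function that is bad for $\hat g$, and $\hat f(x,0,z)$ is a polynomial of degree at most two. If $f_u\in C^s$ with $s\ge1$, then $\hat f_u\in C^{s-1}$.*

*Proof.* Take $p_j$ as in (2.1). We may assume that $p_j/|p_j|$ converges. Since $f(p_j)=O(|p_j|^2)$, we have $g(p_j)=o(|p_j|^2)$. Hence the limit has the form $(0,v)$.

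With $\xi=(x,1,z)$, Taylor's formula gives

$$\hat f(x,y,z)=\int_0^1(1-t)f''(ty\xi)[\xi,\xi]\,dt,\qquad \hat f_u=y^{-1}f_u(y\xi).$$

These formulas prove the assertions on smoothness and on $\hat f(x,0,z)$.

Clearly $\hat f\ge0$ at the points near $0$ where $\hat g\le0$ and $y\ne0$. A point with $\hat g\le0$ and $y=0$ has $x=0$. Since $h_3(1,z)$ is a nonzero polynomial, it is a limit of points with $x=0$ and $yG<0$. So $\hat f\ge0$ there too.

Write $p_j=(x_j,y_j,z_j)$. The points $(x_j/y_j,y_j,z_j/y_j)$ tend to $0$ and satisfy (2.1) for $\hat f,\hat g$. Hence $\hat f(0)=0$, which is the assertion on $f''(0)$, and $\hat f$ is bad. By Lemma 2.1, $\hat g'(0)=0$, that is, $h_3(v)=0$. □

The next lemma is needed for the sharp values of $r_*$.

**Lemma 2.4.** *Let $g=|x|^2+yG(y,z)$ with $y,z\in R$ and $G$ smooth. Suppose that $f(x,0,z)$ is a polynomial of degree at most two. Then $f$ is not bad in any of the following cases:*

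*(a) $G(0)=0$, $G_z(0)\ne0$, and $f,f_u\in C^1$;*

*(b) $G=z^2-y$, $f\in C^1$ and $f_u\in C^2$;*

*(c) $G=z^3+yz$ or $G=z^3+y^2$, and $f,f_u\in C^3$.*

*Proof.* Assume that $f$ is bad. In cases (a) and (b) the negative directions of $g''(0)$ form a nonempty open symmetric set, so $f'(0)=0$. In case (c) the same conclusion follows from Lemma 2.2. The $z$-axis is feasible. Therefore

$$f(x,0,z)=q(x)+z\langle a,x\rangle+\kappa z^2,\qquad\kappa\ge0,$$

where $q$ is a quadratic form.

In all cases $0$ is an isolated critical point of $g$. Let $p_j$ minimize $f+jg_+$ over a fixed small closed ball centered at $0$. The minimum is negative, so

$$g(p_j)>0,\qquad f(p_j)<-jg(p_j). \tag{2.4}$$

Each limit point of $\{p_j\}$ is a zero of $g$. By Lemma 2.1 it is a critical point, so $p_j\to0$. For large $j$ we thus have

$$jg_u(p_j)=-f_u(p_j). \tag{2.5}$$

We write $p=(x,y,z)$ for $p_j$. Estimates at this point refer to $j\to\infty$.

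*Step 1: cases (a) and (b) with $\kappa>0$.* By (2.5), $g_u(p)=o(|p|)$, so $x=o(|p|)$. Also $y=o(|p|)$. In case (a) this follows from $g_z=yG_z$, and in case (b) from $y^2<|x|^2+yz^2$. Hence $|x|+|y|=o(|z|)$.

There is a feasible point $(0,y,z_0)$ with $z_0=O(y)$. In case (a) it is given by the implicit function theorem, and in case (b) we take $z_0=0$. Since $f_u$ is Lipschitz,

$$f(p)\ge f(p)-f(0,y,z_0)=f(x,0,z)-f(0,0,z_0)+O(|yz|)=\kappa z^2+o(z^2).$$

This contradicts (2.4).

*Step 2: a reduction when $\kappa=0$.* For small $\zeta\neq0$ the point $(0,0,\zeta)$ is a local solution of $(P_i)$. The gradient of $g$ there is nonzero and parallel to the $y$-axis. The Lagrange multiplier rule gives $a=0$ and $G(0,\zeta)f_y(0,0,\zeta)\le0$. Hence

$$f=q(x)+y\phi,\qquad\phi(0)=0,\qquad G(0,\zeta)\phi(0,0,\zeta)\le0 . \tag{2.6}$$

The functions $\phi$ and $\phi_u$ have at most one derivative fewer than $f$ and $f_u$, respectively. The $x$-component of (2.5) gives

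$$x=o(|y|\,|\phi_x(p)|),\quad\text{and in particular}\quad x=o(y). \tag{2.7}$$

Since $g(p)>0$, it follows that $y\ne0$. The $z$-component of (2.5) now gives

$$jG_z(y,z)=-\phi_z(p). \tag{2.8}$$

*Step 3: cases (a) and (b) with $\kappa=0$.* In case (a), (2.8) is impossible because $\phi_z$ is bounded. In case (b), (2.6) shows that $\phi_z(0)=0$. Since $\phi_z\in C^1$, (2.7) and (2.8) give $z=o(y)$. Then $g(p)=-y^2+o(y^2)<0$, contrary to (2.4). Cases (a) and (b) are proved.

*Step 4: case (c) with $\kappa>0$.* Apply Lemma 2.3 with $h=yG$, so that $h_3=y^2z$ or $h_3=y^3$. Since $\kappa>0$, the vector $v$ does not lie on the $z$-axis. Hence $h_3=y^2z$ and $v$ lies on the $y$-axis. Then $\hat f,\hat g$ satisfy (a), a contradiction.

*Step 5: case (c) with $\kappa=0$.* Here $\phi,\phi_u\in C^2$. Put $\nu=2$ if $G=z^3+yz$, and $\nu=3/2$ if $G=z^3+y^2$. For small $t>0$ the points

$$(0,-t^\nu,\pm t)\quad\text{and}\quad(\xi,-t^\nu,2t),\quad |\xi|\le t^{(3+\nu)/2}, \tag{2.9}$$

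are feasible. By (2.6), $\phi\le Ct^3$ at these points for some constant $C$. The first two points give $\phi_z(0)=0$, and then (2.6) gives $\phi_{zz}(0)=0$. Consequently, for some $\alpha,\beta\in R$ and a vector $b$, at every point $p=(x,y,z)$ near $0$ we have

$$\phi_z=\beta y+O(|x|+y^2+z^2), \tag{2.10}$$

$$\phi=\alpha y+\beta yz+\langle b,x\rangle+O(y^2+|z|^3+|x||p|). \tag{2.11}$$

We return to $p=p_j$. By (2.7), (2.8) and (2.10), $G_z=o(|y|+z^2)$. Thus $y\sim-3z^2$ if $\nu=2$, and $z^2=o(y)$ if $\nu=3/2$. In both cases $f(p)=\alpha y^2+o(y^2)$, so $\alpha\le0$. The negative $y$-axis is feasible, so $\alpha\ge0$. Hence $\alpha=0$.

Substitute the points (2.9) into (2.11). The first two give $\beta=0$ if $\nu=3/2$. For either $\nu$ the remaining points then give $\langle b,\xi\rangle\le C't^3$ with a constant $C'$. Since $(3+\nu)/2<3$, we get $b=0$. By (2.7), $x=o(|y||p|)$.

If $\nu=2$, then $x=o(z^3)$, $g(p)\sim6z^5$ and $f(p)=O(z^5)$. If $\nu=3/2$, then (2.8) and (2.10) give $z=o(y)$. Hence $x=o(y^2)$, $g(p)\sim y^3$ and $f(p)=O(y^3)$. Both conclusions contradict (2.4). □

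The last two lemmas produce bad functions.

**Lemma 2.5.** *Assume (A). If (B1) fails, then there is a function, polynomial in the coordinates (1.1), that is bad.*

*Proof.* If $h_3=0$, then $n>m$ by (A), and $|x|\le C|w|^2$ at feasible points for some $C$. The function $x_1+C|w|^2$ is bad, as one sees along the negative $x_1$-axis.

If $h_3=\ell q$ with $\ell\ne0$ linear and $q$ positive definite, then $\ell(w)\le C|w|^2$ at feasible points. The function $C|w|^2-\ell(w)$ is bad, as one sees along a ray in $R^m$ on which $\ell>0$. □

**Lemma 2.6.** *Let $g$ have the form (1.1), let $w=(y,z)\in R\times R^{m-1}$, and let $\mu\ge1$ be an integer. Suppose that $y^{-N}h(y,y^\mu\zeta)\to S(\zeta)$ locally uniformly as $y\to0+$, and that $S(\zeta_0)>0$. If $2\mu<\beta<N$, then*

$$f=|z-y^\mu\zeta_0|^2-y_+^\beta$$

*is bad. If $\beta$ is an odd integer, $y_+^\beta$ may be replaced by $y^\beta$.*

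*Proof.* Where $f<0$ we have $y>0$ and $|y^{-\mu}z-\zeta_0|<y^{\beta/2-\mu}$. Near $0$ this implies $g\ge h>0$. At the points $(0,y,y^\mu\zeta_0)$ we have $f/g\sim-y^{\beta-N}/S(\zeta_0)\to-\infty$ as $y\to0+$. □

## 3. Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* By Lemma 2.5 we may assume (B1). In particular, $m\ge2$.

*Assertion 1.* Choose coordinates with $h_3(1,0)>0$. Lemma 2.6 with $\mu=1$, $N=3$, $\zeta_0=0$ and $\beta=5/2$ gives a bad $C^2$ function.

*Assertion 3.* Suppose that (B2) holds and $f\in C^4$ is bad. By Lemmas 2.2 and 2.3, $\hat f\in C^2$ is bad for $\hat g$, in coordinates in which $v=(1,0)$. By (2.3), the quadratic part of $\hat g$ is

$$|x|^2+h_4(v)y^2+y\,h_3'(v)(0,z).$$

If $h_3'(v)\ne0$, the last term is nonzero, because $h_3'(v)v=3h_3(v)=0$. If $h_3'(v)=0$, then $h_4(v)<0$. In both cases $\hat g''(0)$ has a negative direction, contrary to Lemma 2.1.

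Now suppose that (B2) fails at $v$, and choose coordinates with $v=(1,0)$. Then $h_3=yq(z)+c(z)$, where $q$ is quadratic and $c$ is cubic.

If $h_4(v)>0$, put $f=C|z|^2-y^3$ with $C$ large. At points near $0$ where $f<0$ we have $y>0$ and $h\ge h_4(v)y^4/2$. Also $f/g\to-\infty$ along the positive $y$-axis. So $f$ is bad.

If $h_4(v)=0$, then, locally uniformly in $\zeta$,

$$h(y,y^2\zeta)=y^5S(\zeta)+y^6T(\zeta)+O(|y|^7). \tag{3.1}$$

Here $S,T$ are polynomials, the quadratic part of $S$ is $q$, and the cubic part of $T$ is $c$. If $S\ne0$, then after replacing $y$ by $-y$ if necessary, $S$ takes a positive value. Lemma 2.6 with $\mu=2$, $N=5$, $\beta=9/2$ gives a bad $C^4$ function. If $S=0$, then $q=0$ and $c\ne0$, so $T$ takes a positive value. Lemma 2.6 with $\mu=2$, $N=6$, $\beta=5$ gives a bad polynomial.

*Assertion 2.* Suppose that $m=2$ and $h_3$ has three nonproportional real linear factors. Then (B2) holds vacuously. If $f\in C^3$ were bad, Lemmas 2.2 and 2.3 would give a simple zero $v$ of $h_3$ and a bad $\hat f$ with $\hat f,\hat f_u\in C^1$. This contradicts Lemma 2.4(a).

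In all other cases we claim that there is a plane on which $h_3$ equals $yz^2$ or $z^3$ in suitable linear coordinates. A nonzero real binary cubic is linearly equivalent to one of

$$yz^2-y^3,\qquad yz^2+y^3,\qquad yz^2,\qquad z^3 . \tag{3.2}$$

Since (B1) excludes the second form, the claim holds for $m=2$.

Let $m\ge3$ and suppose that there is no such plane. Then $h_3$ vanishes identically on every plane on which it has a multiple real linear factor. Hence, for each zero $v\ne0$ of $h_3$, the kernel of $h_3'(v)$ consists of zeros. So $h_3'(v)\ne0$, and this kernel is a hyperplane through $v$. Two distinct such hyperplanes would meet in a nonzero vector at which $h_3'=0$. Since $h_3$ is odd, it has a nonzero zero, and its zero set is therefore a single hyperplane $\{\ell=0\}$. Write $h_3=\ell q$. The form $q$ has no zero outside the hyperplane. It has no nonzero zero on the hyperplane, where $h_3'=q\ell$. Thus $q$ is definite, contrary to (B1). The claim is proved.

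Complete the coordinates on the plane to $w=(y,z,s)$ with $s\in R^{m-2}$. Take a smooth $\chi:R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ near $0$. Put $\epsilon=1/20$ and

$$f=|s|^2+\chi(z/y)\,y^{2+\epsilon}(y^{1+2\epsilon}-z),$$

where the second term is taken to be zero for $y\le0$. That term is a sum of two functions of $(y,z)$ that are smooth away from $0$ and positively homogeneous of degrees greater than $3$. Hence $f\in C^3$.

Where $f<0$ near $0$, we have $y>0$, $y^{1+2\epsilon}<z<y$ and $|s|^2<y^3$. There

$$g\ge h\ge z^3-O(y^{7/2})>0 .$$

At the points with $x=0$, $s=0$, $z=2y^{1+2\epsilon}$ we have $f=-y^{3+3\epsilon}$ and $0<g=O(y^{3+4\epsilon})$. So $f$ is bad. Theorem 1.1 is proved. □

*Proof of Theorem 1.2.* *Necessity of the table.* Suppose that no smooth function is bad. By Lemma 2.5 and (3.2), $m=2$ and we may assume that $h_3$ is $yz^2-y^3$, $yz^2$ or $z^3$. We use Arnold's normal forms [1], [2], where equivalence means a smooth change of coordinates.

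- If $h_3=yz^2-y^3$, then $h$ is equivalent to $h_3$.
- If $h_3=yz^2$, then $h$ is equivalent to $yz^2\pm y^{k-1}$ for some $k\ge5$, or its Taylor series is formally equivalent to $yz^2$. In the last case Borel's lemma gives coordinates in which $h=yz^2+\rho(y,z)$, with all derivatives of $\rho$ vanishing at $0$.
- If $h_3=z^3$ and one of the Taylor coefficients of $y^4,y^3z,y^5$ is nonzero, then $h$ is equivalent to $z^3\pm y^4$, $z^3+y^3z$ or $z^3+y^5$.

For $yz^2+y^{k-1}$ the function $-y$ is bad. For $z^3+y^4$ the function $-z$ is bad. If $h_3=z^3$ and the three coefficients vanish, then (3.1) holds with $S=0$, and we have already found a bad polynomial.

It remains to exclude $h=yz^2+\rho$. There is a smooth $\psi:R\to R$ that vanishes for $y\le0$ and satisfies

$$\psi(y)>0,\qquad y\psi(y)^2\ge5\max_{|z|\le y}|\rho(y,z)|$$

for small $y>0$. Indeed, take $\psi=\sum_ja_j\eta(2^jy)$, where $\eta\ge0$ is smooth, has compact support in $(0,\infty)$ and equals $1$ on $[1,2]$. Since $\rho$ vanishes to infinite order, suitable $a_j>0$ can be chosen to decay faster than every power of $2^{-j}$.

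Put $f=(z-\psi(y))^2-\psi(y)^2/4$. Where $f<0$ near $0$, we have $y>0$ and $\psi/2<z<y$. Hence $h\ge y\psi^2/20>0$ there. At the points $(0,y,\psi(y))$ we have $f=-\psi^2/4$ and $0<g\le2y\psi^2$. So $f$ is a smooth bad function. Only the entries of the table remain.

*Exactness for $r\ge r_*$.* Let $r_k$ be the value of $r_*$ for $D_k$. We prove by induction that $D_k$ has no bad $f$ in the following classes:

$$f\in C^{r_k}\ \ (k\ne5),\qquad f,f_u\in C^3\ \ (k=5).$$

The class for $k=5$ contains $C^4$. The case $k=4$ is part of Theorem 1.1.

Let $k\ge5$ and let $f$ be bad. Apply Lemmas 2.2 and 2.3. The vector $v$ is a zero of $yz^2$. It cannot lie on the $z$-axis, since that is a simple zero and Lemma 2.4(a) would apply. So it lies on the $y$-axis, and $\hat f$ is bad for

$$\hat g=|x|^2+yz^2-y^{k-3}.$$

If $k=5$, then $\hat f\in C^1$ and $\hat f_u\in C^2$, contrary to Lemma 2.4(b). If $k=7$, then $\hat f,\hat f_u\in C^3$, contrary to the case $k=5$. For the other values of $k$ we have $r_k-2=r_{k-2}$, and we contradict the induction hypothesis.

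For $E_6,E_7,E_8$, let $f\in C^{r_*}$ be bad. The vector $v$ of Lemma 2.3 lies on the $y$-axis, and $\hat g$ equals, respectively,

$$|x|^2+yz^3-y^2,\qquad |x|^2+y(z^3+yz),\qquad |x|^2+y(z^3+y^2).$$

In the first case $\hat f\in C^2$, contrary to Lemma 2.1. In the other two $\hat f,\hat f_u\in C^3$, contrary to Lemma 2.4(c).

*Failure for $r<r_*$.* By Theorem 1.1, $D_5$ and $E_6$ are not $C^3$-exact, and $E_7$ and $E_8$ are not $C^4$-exact. For $D_k$ with $k\ne5$, apply Lemma 2.6 with

$$\mu=\lfloor k/2\rfloor-1,\qquad N=2\mu+1=r_k,\qquad\beta=N-1/2,\qquad\zeta_0=2 .$$

Here $S(\zeta)=\zeta^2-1$ for even $k$ and $S(\zeta)=\zeta^2$ for odd $k$. We obtain a bad function of class $C^{r_k-1}$. Theorem 1.2 is proved. □

## 4. Proofs of Theorems 1.3 and 1.4

*Proof of Theorem 1.3.* 1. A bad function also violates exactness of the equality constraint. Conversely, suppose that the inequality constraint is $C^r$-exact at $0$. Let $f\in C^r$ satisfy $f(0)=0$ and $f\ge0$ on $\{g=0\}$ near $0$.

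Since $-g''(0)$ has a negative direction, Lemma 2.1 gives $\lambda_1>0$ such that $f-\lambda_1g\ge0$ on $\{g\le0\}$ near $0$. Hence $f-\lambda_1g+\lambda_2g_+\ge0$ near $0$ for some $\lambda_2>0$. Therefore $f+(\lambda_1+\lambda_2)|g|\ge0$ near $0$.

2. Suppose first that the Taylor series of $g$ is nonzero. Choose linear coordinates $(y,z)\in R\times R^{n-1}$ such that its lowest term does not vanish on the $y$-axis. For large $C$, the function $f=C|z|^2-y^2$ is nonnegative on $\{g=0\}$ near $0$. On the $y$-axis $g=O(|y|^3)$, so $0$ is not a local solution of any $(P_{\lambda e})$.

If the Taylor series vanishes, then both functions $\pm g(p)/|p|^2$ extend smoothly to $0$ and vanish on $\{g=0\}$. Let $f$ be one of them that is negative at points arbitrarily close to $0$. At such points $f+\lambda|g|=|g|(\lambda-|p|^{-2})$, which is negative when $|p|^{-2}>\lambda$. □

*Proof of Theorem 1.4.* Assume (ii). Let $f$ be as in (i) and let $\alpha$ be the optimal value of $(P_e)$. Suppose that for each $j$ there is $p_j$ with $f(p_j)+j|g(p_j)|<\alpha$. Then $\{p_j\}$ is bounded, and each of its limit points solves $(P_e)$. This contradicts exactness at such a point. Hence $f+j|g|\ge\alpha$ on $R^n$ for some $j$, and (i) holds with $\Lambda_0=j+1$.

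Assume (i). Let $\bar p$ be a local solution of $(P_e)$ for a cost $f$ of class $C^r$ near $\bar p$, with $f(\bar p)=0$. Take a smooth $\eta:R^n\to[0,1]$ that equals $1$ near $\bar p$ and has sufficiently small support. Then $\bar p$ is a global solution for the cost $\eta f+(1-\eta)(1+|p|^2)$. Applying (i) to this cost gives (ii).

Finally, let $n=3$ and $r=\infty$. At regular zeros of $g$, and at zeros with indefinite $g''$, exactness follows from Lemma 2.1 applied to $g$ and $-g$. At a critical zero with nonzero semidefinite $g''$ we have $m\le2$, so Theorems 1.2 and 1.3 apply to $g$ or $-g$.

If $g'$ and $g''$ both vanish at some zero, then they vanish at a zero near which $g$ is not identically zero. Indeed, we may take either the given point or a boundary point of the interior of $g^{-1}(0)$. By Theorem 1.3, (ii) fails there. This completes the proof. □
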